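# Canonical Calibration from Hierarchical Utility Audits: A Classification of Label Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Utility Calibration (HUC) checks, at each node of a label tree, that decision makers estimate their own utility without bias. A canonically calibrated predictor passes all of these checks. We determine, for every label tree, whether the converse holds and how stable it is. Zero HUC for all linear utilities implies canonical calibration if and only if the tree is binary, and the same is true for all decision utilities. On binary trees, stability is governed by the Horton–Strahler number $S$. If HUC is at most $\varepsilon$ for all decision utilities, the worst-case smooth calibration error has order $\sqrt\varepsilon$ when $S=1$ and order $S/\log(1/\varepsilon)$ when $S\ge2$, as $\varepsilon\to0$. The second law has absolute constants and also holds for linear utilities. Certifying error $\alpha$ with $K$ labels therefore needs tolerance $K^{-\Theta(1/\alpha)}$ on a balanced tree, while order $\alpha^2/K^3$ suffices on a tree that removes one label at a time.

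## 1 Introduction

A multiclass predictor is canonically calibrated when the distribution of the label, given the prediction, equals the prediction. Such a predictor gives two guarantees to every decision maker. The utility computed from the prediction is correct on average, and no other use of the prediction yields more utility. Utility Calibration (UC) audits only the first guarantee (Hegazy et al., 2025).

Futami et al. (2026) refined UC for labels arranged in a tree. They split the utility residual into one term per internal node and defined Hierarchical Utility Calibration (HUC) by auditing the terms separately. They proved that canonical calibration implies zero HUC, and that zero HUC implies zero UC. Among the limitations they list are decisions outside the audited class, relations absent from the tree, and the lack of a guarantee that decisions are optimal.

These limitations lead to a single question. If the audited utility class is rich, does small HUC force the predictor to be nearly canonically calibrated? This is not automatic, because each utility is audited only under its own decision rule and on intervals of its own predicted value.

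We show that the answer depends on the shape of the tree. Let $S$ be its Horton–Strahler number, the depth of the largest perfect binary tree embedded in it.

| Label tree | Worst-case smooth calibration error when HUC $\le\varepsilon$ for all decision utilities |
|---|---|
| Binary, $S=1$ | order $\sqrt\varepsilon$ |
| Binary, $S\ge2$ | order $S/\log(1/\varepsilon)$ |
| Some node has three or more children | at least $1/5$, even for $\varepsilon=0$ |

This paper makes three contributions.

1. **Completeness.** On every binary tree, zero HUC for fixed payoff vectors is equivalent to canonical calibration. On every other tree, even all decision utilities do not suffice (Theorem 3.1).
2. **Sharp stability.** We prove the two binary rates with matching lower bounds (Theorem 3.2). The upper bounds depend only polynomially on the number of labels. The Horton–Strahler law persists when only linear utilities are audited (Theorem 3.3).
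3. **Decision guarantees.** On binary trees, HUC controls swap regret in decision problems that were never audited, and it controls calibration within subgroups (Corollary 3.4).

## 2 Preliminaries and a Limitation of Hierarchical Utility Calibration

### 2.1 Multiclass Calibration and HUC

Let $Y\in\mathcal Y=\{1,\dots,K\}$ with $K\ge3$, let $\Delta$ be the probability simplex, and let $P=f(X)\in\Delta$. As in Futami et al. (2026), all coordinates of $P$ are positive almost surely. The predictor is *canonically calibrated* if $\mathbb E[e_Y\mid P]=P$.

Let $\mathcal W$ consist of the maps $w:\Delta\to[-1,1]^K$ with $\|w(p)-w(p')\|_\infty\le\|p-p'\|_1$. The *smooth calibration error* is
$$\operatorname{smCE}(f):=\sup_{w\in\mathcal W}M_w,\qquad M_w:=\mathbb E\langle w(P),e_Y-P\rangle .$$
It is at most $2$. Since Lipschitz functions determine measures, it vanishes exactly under canonical calibration. The *projected* error $\operatorname{psCE}(f)$ restricts the supremum to maps with $w_y(p)=h_y(\langle a_y,p\rangle)$, where $a_y\in[-1,1]^K$ and $h_y:[-1,1]\to[-1,1]$ is $1$-Lipschitz (Gopalan et al., 2024).

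Let $\mathcal T$ be a rooted tree with leaf set $\mathcal Y$. One-child nodes do not affect HUC, so we contract them. There are then fewer than $K$ internal nodes. For a node $a$, let $\mathcal Y_a$ be its set of leaves, and put $J_a(y):=\mathbf 1\{y\in\mathcal Y_a\}$ and $\pi_a(p):=\sum_{y\in\mathcal Y_a}p_y$. Let $r_a(p):=(p_yJ_a(y)/\pi_a(p))_y$ be the prediction conditioned on $\mathcal Y_a$. For an internal node $v$ with children $v_j$, define
$$\zeta_v(p,y):=\sum_jJ_{v_j}(y)\,r_{v_j}(p)-J_v(y)\,r_v(p).$$
This is the change in the conditional prediction when the branch at $v$ is revealed. Its coordinates sum to zero, $\|\zeta_v\|_1\le2$, and
$$\sum_v\zeta_v(p,y)=e_y-p,\qquad \sum_yp_y\,\zeta_v(p,y)=0.\tag{1}$$

A *utility* is a measurable map $u:\Delta\times\mathcal Y\to[-1,1]$, with predicted mean $\mu_u(p):=\langle u(p,\cdot),p\rangle$. The node contribution of Futami et al. (2026) equals $\langle u(p,\cdot),\zeta_v(p,y)\rangle$. Their HUC error for the whole population is therefore
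$$\operatorname{HUC}(f;\mathcal U):=\sup_{u\in\mathcal U,\,I,\,v}|\Gamma_{u,I,v}|,\qquad
\Gamma_{u,I,v}:=\mathbb E\big[\mathbf 1\{\mu_u(P)\in I\}\langle u(P,\cdot),\zeta_v(P,Y)\rangle\big],$$
where $I$ ranges over subintervals of $[-1,1]$. The subgroup version $\operatorname{HUC}(f;\mathcal C,\mathcal U)$ inserts a weight $c(X)\in[-1,1]$ and also takes the supremum over $c\in\mathcal C$. On a tree with one internal node, HUC is UC.

The class $\mathcal U_{\rm dec}$ of *decision utilities* consists of all $u(p,y)=U(\psi_U(p),y)$. Here $U$ is a $[-1,1]$-valued payoff on any finite action set, and $\psi_U(p)$ maximizes $\langle U(a,\cdot),p\rangle$, with ties broken by a fixed order. Problems with one action give the class $\mathcal U_{\rm lin}$ of *linear utilities* $u(p,y)=b_y$.

**Definition 2.1 (Certification modulus).** Set
$$\omega_{\mathcal T}(\varepsilon;\mathcal U):=\sup\{\operatorname{smCE}(f):\operatorname{HUC}(f;\mathcal U)\le\varepsilon\},$$
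where the supremum is over all data distributions and predictors.

### 2.2 Circulation on a Four-Leaf Tree

HUC removes cancellation between nodes, but errors can still cancel around a closed loop at one node. Take the labels $\mathbb Z_4$, and let the root separate even from odd labels. Draw $Y$ uniformly and, independently, $\tau\sim\operatorname{Unif}(0,L)$. Predict
$$P=(1-e^{-\tau})e_Y+e^{-\tau}e_{Y-1}.$$
We allow zero coordinates in this illustration; Appendix C.4 removes them.

The two lower nodes contribute nothing. At the root, $\zeta=e_Y-P=dP/d\tau$, so an audit moment is a line integral along the quadrilateral with vertices $e_0,e_1,e_2,e_3$. Decision utilities are gradients, and their integrals around a closed loop vanish. Only a fraction $e^{-L}$ of each side is missing, so $\operatorname{HUC}(f;\mathcal U_{\rm dec})\le2e^{-L}/L$.

Now consider the bet $w_y(p)=p_{y-1}-p_{y+1}$. The predictor values it at zero, but its mean payoff is $(1-e^{-L})/L$. HUC can thus be exponentially small in the reciprocal of the calibration error. We show next that no binary tree has a worse dependence on the tolerance.

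## 3 What Hierarchical Utility Calibration Certifies

### 3.1 Completeness and Sharp Stability on General Trees

**Theorem 3.1 (Completeness).** *Let $\mathcal U_{\rm lin}\subseteq\mathcal U\subseteq\mathcal U_{\rm dec}$. If $\mathcal T$ is binary, then $\operatorname{HUC}(f;\mathcal U)=0$ if and only if $f$ is canonically calibrated. If $\mathcal T$ is not binary, then $\omega_{\mathcal T}(0;\mathcal U)\ge1/5$.*

In particular, auditing linear utilities on any one binary tree detects errors that UC misses for every decision utility.

For a binary tree, assign the value $0$ to each leaf. Assign $\max\{s_0,s_1+1\}$ to a node whose children have values $s_0\ge s_1$. The value at the root is the *Horton–Strahler number* $S$. It satisfies $1\le S\le\log_2K$, with $S=\log_2K$ for a perfect tree. We have $S=1$ exactly for *caterpillars*, in which every internal node has a leaf child. Throughout, $C$ denotes an absolute constant that may change between occurrences.

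**Theorem 3.2 (Sharp stability).** *Let $\mathcal T$ be binary and let $0<\varepsilon\le e^{-2}$.*

*(a) If $S=1$, then*
$$\frac{\sqrt\varepsilon}{300}\le\omega_{\mathcal T}(\varepsilon;\mathcal U_{\rm dec})\le34K^{3/2}\sqrt\varepsilon .$$

*(b) If $S\ge2$, then*
$$\frac16\min\Big\{1,\frac{S}{\log(1/\varepsilon)}\Big\}\le\omega_{\mathcal T}(\varepsilon;\mathcal U_{\rm dec})\le\frac{28S}{\log(1/\varepsilon)}+CK^2\varepsilon^{1/7}.$$

For $\varepsilon\le K^{-15}$ we have $K^2\varepsilon^{1/7}\le\varepsilon^{1/105}\le105/\log(1/\varepsilon)$. In this range, the bounds in (b) match up to an absolute factor for all trees with $S\ge2$. On a perfect tree, the tolerance that is necessary and sufficient to certify $\operatorname{smCE}\le\alpha<1/6$ is therefore $K^{-\Theta(1/\alpha)}$. On a caterpillar, with the labels in any order, $\alpha^2/(1156K^3)$ suffices.

The mechanism is as follows. HUC controls the moments $\mathbb E\langle\nabla F(P),\zeta_v\rangle$ of smooth functions $F$. At a binary node, $\zeta_v$ points along the segment on which only the branch probability at $v$ varies. Any test $w$ can be integrated along such a segment to produce $F$.

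Different segments meet where one child has mass zero. If one child is a leaf, they form no cycles, and the integrals are consistent. Otherwise they form cycles like the one in Section 2.2, and $F$ needs a correction. We construct a correction with slope at most $1/\delta$ whose cost is at most $4/\log(1/\delta)$, paid only when the label falls in a child of our choice. If we always choose a child with the smaller value, each label pays at most $S$ times.

### 3.2 Linear Utilities, Decisions, and Subgroups

The upper bounds above use decision problems with many actions. The next theorem uses only fixed payoff vectors, and its exponents do not depend on $K$.

**Theorem 3.3 (Linear utilities).** *Let $\mathcal T$ be binary.*

*(a) If $\operatorname{HUC}(f;\mathcal U_{\rm lin})\le\varepsilon$ with $0<\varepsilon<1$, then*
$$\operatorname{psCE}(f)\le\frac{252S}{\log(1/\varepsilon)}+CK^3\varepsilon^{1/63}.$$
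*If $S=1$, then also $\operatorname{psCE}(f)\le CK^{3/2}\varepsilon^{1/12}$.*

*(b) We have $\limsup_{\varepsilon\to0}\omega_{\mathcal T}(\varepsilon;\mathcal U_{\rm lin})\log(1/\varepsilon)\le252S$.*

Combined with Theorem 3.2(b), this gives the asymptotic order $S/\log(1/\varepsilon)$, with absolute constants, for $S\ge2$ and every class between $\mathcal U_{\rm lin}$ and $\mathcal U_{\rm dec}$.

**Corollary 3.4 (Decisions and subgroups).** *Let $\mathcal T$ be binary, let $\mathcal U_{\rm lin}\subseteq\mathcal U\subseteq\mathcal U_{\rm dec}$, and write $\omega=\omega_{\mathcal T}(\varepsilon;\mathcal U)$. Let $U$ be any $[-1,1]$-valued payoff with $m$ actions.*

*(a) If $\operatorname{HUC}(f;\mathcal U)=0$, then $\psi_U$ maximizes expected payoff among all measurable functions of $P$.*

*(b) Suppose $\operatorname{HUC}(f;\mathcal U)\le\varepsilon$ and $\beta\ge1$. Draw the action $A$ with probabilities proportional to $\exp(\beta\langle U(a,\cdot),P\rangle)$. Then every map $\varphi$ from actions to actions satisfies*
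$$\mathbb E[U(\varphi(A),Y)-U(A,Y)]\le2\beta\omega+\beta^{-1}\log m .$$

*(c) If $1\in\mathcal C$ and $\operatorname{HUC}(f;\mathcal C,\mathcal U)\le\varepsilon$, then $|\mathbb E[c(X)\langle w(P),e_Y-P\rangle]|\le3\omega$ for all $c\in\mathcal C$ and $w\in\mathcal W$.*

## 4 Related Work

The decomposition (1), the definition of HUC, and the implication from canonical calibration to zero HUC are due to Futami et al. (2026). Their Lemma D.3 characterizes canonical calibration by branch residuals conditioned on the entire vector $P$. Theorem 3.1 needs only intervals of the audited utility's own score. Leathart et al. (2019) studied empirically how calibration of the nodes of a binary label tree relates to calibration of the whole model.

For two labels, interval audits control the distance to calibration (Rossellini et al., 2025), and accurate loss estimation for suitable losses coincides with calibration (Derr et al., 2025). For more labels, Zhao et al. (2021, Theorem 1) characterize canonical calibration by evaluating every loss under the Bayes rule of every *other* loss. HUC contains no such cross-evaluations. Resin et al. (2026) catalogue implications among weaker notions. Our target errors follow Błasiok et al. (2023) and Gopalan et al. (2024).

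The representation of decision utilities by gradients of convex functions goes back to Savage (1971). It underlies proper calibration (Okoroafor et al., 2025; Rivkin et al., 2026). Soleymani et al. (2026) use circulation around loops to separate gradient deviations from general deviations in online regret. Our elementary non-binary example uses the same classical obstruction. We also use the homotopy formula from the Poincaré lemma and standard facts about Strahler numbers (Esparza et al., 2014). The passage from calibration to swap regret through smooth responses is standard (see Roth and Shi, 2024). To our knowledge, binary completeness and the two stability laws are new.

## 5 Conclusion and Limitations

We have classified label trees by what their utility audits certify. On binary trees, unbiased utility estimates at every node imply optimal use of the prediction, and the Horton–Strahler number determines how robust this implication is. The toy and SUPPORT2 trees of Futami et al. (2026) have $S=2$, and their other four trees are not binary. A hierarchy that is useful for locating errors can therefore be a weak certificate. An additional audit on any caterpillar restores polynomial stability.

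Our results concern population errors and infinite utility classes. The upper bounds do not apply to a short list of utilities, and they do not avoid the exponential sample cost of testing smCE (Gopalan et al., 2024). The lower bounds concern utilities generated by optimal action rules. We have not optimized the constants or the powers of $K$, and we have not determined the sharp exponent for linear utilities on caterpillars.

## Guide to the Appendices

| Appendix | Content |
|---|---|
| A | Bounds on gradient moments, and smoothing of tests |
| B | Upper bounds in Theorem 3.2, and Theorem 3.3 |
| C | Lower bounds in Theorems 3.1 and 3.2 |
| D | Proofs of Theorem 3.1 and Corollary 3.4 |

## A From Utilities to Potentials

Let $\Omega:=\{p\in[0,\infty)^K:\|p\|_1\le2\}$. A *potential* is a function $F$ that is $C^2$ on a neighborhood of $\Omega$. Let $\|F\|$ be the largest absolute value on $\Omega$ of its first and second partial derivatives. We say that $F$ has *rank at most $n$* if its restriction to $\Omega$ is a function of $n$ linear forms. Put
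$$D_v(F):=\mathbb E\langle\nabla F(P),\zeta_v(P,Y)\rangle .$$

**Lemma A.1 (Decision utilities).** *If $\operatorname{HUC}(f;\mathcal U_{\rm dec})\le\varepsilon$, then $|D_v(F)|\le18K\|F\|\varepsilon$.*

*Proof.* First let $\phi$ be a strongly convex potential with $\|\nabla\phi\|_\infty\le M$ on $\Delta$. Use a finite net of $\Delta$ as the action set, with payoff
$$U(a,y):=\frac{\phi(a)-\phi(e_1)+\langle\nabla\phi(a),e_y-a\rangle}{4M}\in[-1,1].$$
The action $\psi_U(p)$ minimizes $\phi(p)-\phi(a)-\langle\nabla\phi(a),p-a\rangle$ over the net. This quantity lies between two positive multiples of $\|p-a\|_2^2$, so $\psi_U(p)\to p$ uniformly as the net is refined. The coordinates of $\zeta_v$ sum to zero, so $\langle U(a,\cdot),\zeta_v\rangle=\langle\nabla\phi(a),\zeta_v\rangle/(4M)$. Taking $I=[-1,1]$ and passing to the limit gives $|D_v(\phi)|\le4M\varepsilon$.

Now let $\|F\|=1$, so that its Hessian has operator norm at most $K$. Both $F+K\|p\|_2^2$ and $K\|p\|_2^2$ are strongly convex, with $M=2K+1$ and $M=2K$ respectively. Hence $|D_v(F)|\le(16K+4)\varepsilon\le18K\varepsilon$. ∎

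**Lemma A.2 (Linear utilities).** *Let $\operatorname{HUC}(f;\mathcal U_{\rm lin})\le\varepsilon$ with $\varepsilon>0$. If $F$ has rank at most $n$, then $|D_v(F)|\le C_nK\|F\|\varepsilon^{1/(n+3)}$, where $C_n$ depends only on $n$.*

*Proof.* For $\xi\ne0$ with Euclidean norm $|\xi|$, put $b=\xi/|\xi|$ and $h(x)=e^{i|\xi|x}$. The gradient of $e^{i\langle\xi,p\rangle}$ is $i|\xi|h(\langle b,p\rangle)b$. On $[-1,1]$ we have $h(x)=h(-1)+\int_{-1}^1h'(t)\mathbf 1\{x\ge t\}\,dt$. Auditing the linear utility $b$ therefore gives
$$|D_v(e^{i\langle\xi,\cdot\rangle})|\le|\xi|(1+2|\xi|)\varepsilon.\tag{2}$$

Normalize so that $\|F\|=1$ and $F(0)=0$. On $\Omega$, write $F=\Phi\circ\Pi$, where $\Pi$ is the orthogonal projection onto a subspace $E$ of dimension at most $n$. Extend $\Phi$ by zero outside $\Pi\Omega$. Then $|\Phi|\le2$, and $\Phi$ is supported in the ball of radius $2$.

Let $Z$ have a fixed smooth radial density supported in the unit ball of $E$. For $0<s\le1$, put
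$$z:=\frac{s}{2K}\mathbf 1+\frac{s}{4K}Z,\qquad\Phi_s(x):=\mathbb E_Z\Phi(x+\Pi z).$$
We have $\|z\|_1\le s$, and $\Delta+z$ stays in a compact subset of the interior of $\Omega$. Thus $\Phi_s(\Pi p)=\mathbb E_ZF(p+z)$ near $\Delta$. On $\Delta$, the gradient of this function is within $s$ of $\nabla F$ in the supremum norm.

The function $\Phi_s$ is a translate of a mollification of $\Phi$ at scale $s/(4K)$. Hence
$$\int_E(1+|\xi|)^2|\widehat\Phi_s(\xi)|\,d\xi\le C_n(K/s)^{n+2}.$$
Fourier inversion and (2) give $|D_v(F)|\le2s+C_n(K/s)^{n+2}\varepsilon$. Take $s=K\varepsilon^{1/(n+3)}$. If this exceeds $1$, use $|D_v(F)|\le2$ instead. ∎

**Smoothing of tests.** For $H\ge1$, let $\mathcal W_H$ consist of the smooth maps $w:\mathbb R^K\to[-1,1]^K$ whose coordinates have first partial derivatives bounded by $1$ and second partial derivatives bounded by $H$. A *ridge test* is a map $h(\langle a,p\rangle)e_y$. We say that $w\in\mathcal W_H$ has *ridge weight at most $N$* if $w=\int w_\xi\,\nu(d\xi)$, where the $w_\xi\in\mathcal W_H$ are ridge tests and $\nu$ is a positive measure of mass at most $N$.

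**Lemma A.3.** *For $w\in\mathcal W$ and $0<\sigma\le1$, there is $\tilde w\in\mathcal W_{K/\sigma}$ with $|M_w-M_{\tilde w}|\le2\sigma$ and ridge weight at most $C_K\sigma^{-K-2}$. If $w$ is a test for psCE, one may instead take $\tilde w\in\mathcal W_{1/\sigma}$ with ridge weight at most $K$.*

*Proof.* Set each coordinate of $w$ to zero at points whose $\ell_1$ distance from $\Delta$ is at least $1$. By McShane's theorem and clipping, it extends to a $1$-Lipschitz function from $\mathbb R^K$ to $[-1,1]$. Convolve with a Gaussian of standard deviation $\sigma/K$ in each coordinate. This changes values by at most $\sigma$ and gives the derivative bounds.

By Fourier inversion, the result is a mixture of the ridge tests $(1+|\xi|)^{-2}\cos(\langle\xi,p\rangle+\vartheta)e_y\in\mathcal W_1$. The total weight is at most
$$C_K\int(1+|\xi|)^2e^{-\sigma^2|\xi|^2/(2K^2)}\,d\xi\le C_K'\sigma^{-K-2}.$$
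For a projected test, extend each $h_y$ by constants and convolve it with a one-dimensional Gaussian of standard deviation $\sigma$. ∎

## B Upper Bounds on Binary Trees

### B.1 Caterpillars

**Proposition B.1 (Exact potentials).** *Let $S=1$ and $w\in\mathcal W_H$. There are potentials $F_v$, linear in $w$, with $\|F_v\|\le8H$ and $M_w=\sum_vD_v(F_v)$. For a ridge test they have rank at most $3$.*

*Proof.* Let $k$ be a leaf child of $v$, and let $v'$ be the other child. Let $c(p)$ be obtained from $p$ by moving all the mass in $\mathcal Y_v$ to $k$. The map $c$ is a linear projection. For positive $p$, we have $d(p):=p-c(p)=\pi_{v'}(p)(r_{v'}(p)-e_k)$, and $\zeta_v(p,y)$ is a multiple of this vector. Define
$$F_v(p):=\int_0^1\big\langle w\big(c(p)+s\,d(p)\big),d(p)\big\rangle\,ds .$$
For $c=c(p)$ and $d=d(p)$, we have $F_v(c+\tau d)=\int_0^\tau\langle w(c+sd),d\rangle\,ds$. Differentiating at $\tau=1$ gives $\langle\nabla F_v(p),d\rangle=\langle w(p),d\rangle$. Hence $\langle\nabla F_v,\zeta_v\rangle=\langle w,\zeta_v\rangle$, and (1) gives the identity for $M_w$.

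On $\Omega$ we have $\|\partial_i(c+sd)\|_1=1$, $\|\partial_id\|_1\le2$, and $\|d\|_1\le4$. The first derivatives of $F_v$ are thus at most $6$, and the second derivatives are at most $4H+4$. For $w=h(\langle a,\cdot\rangle)e_y$, the potential depends only on $\langle a,c\rangle$, $\langle a,d\rangle$, and $d_y$. ∎

### B.2 General Binary Trees

**Proposition B.2 (Corrected potentials).** *Let $\mathcal T$ be binary, $0<\delta\le1/K$, and $w\in\mathcal W_{\delta^{-2}}$. There are potentials $F_v=F_v[w]$, affine in $w$, with $\|F_v\|\le C\delta^{-6}$ and the following property. Whenever $\operatorname{HUC}(f;\mathcal U_{\rm lin})\le\varepsilon$,*
$$M_w\le\frac{4S}{\log(1/\delta)}+CK^2\Big(\delta+\frac\varepsilon\delta\Big)+\sum_vD_v(F_v).\tag{3}$$
*For a ridge test, including $w=0$, they have rank at most $6$.*

*Proof.* The proof has four steps. We extend $\pi_a$, $r_a$, and $\zeta_v$ to the open positive orthant by the same formulas. Name the children of each node $v_0$ and $v_1$ so that the value of $v_1$ is at most that of $v_0$. Values never increase along a path from the root, and they drop on every edge from $v$ to $v_1$. Consequently,
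$$\sum_vJ_{v_1}(y)\le S\qquad\text{for every }y.\tag{4}$$

**Step 1: a one-sided correction at one node.** Fix $v$. Write $\pi=\pi_v$, $q=\pi_{v_1}/\pi_v$, $r_j=r_{v_j}$, and $\theta=r_1-r_0$. Let $x$ be $p$ with its coordinates in $\mathcal Y_v$ set to zero. Then
$$p=x+\pi(1-q)r_0+\pi qr_1,\qquad\zeta_v(p,y)=\big(J_{v_1}(y)-qJ_v(y)\big)\theta .$$
Put $L=\log(1+1/\delta)\ge1$, and for $s\in[0,1]$ define
$$g(s):=2+\big\langle w\big(x+\pi(1-s)r_0+\pi sr_1\big),\theta\big\rangle\in[0,4],\qquad
\chi(s):=\frac1L\log\frac{1+\delta}{1+\delta-s}.$$
We have $\chi(0)=0$, $\chi(1)=1$, $0\le\chi'\le1/\delta$, $|\chi''|\le1/\delta^2$, and $(1-s)\chi'(s)\le1/L$. Define
$$Q:=\int_0^1\big(\mathbf 1\{s\le q\}-\chi(q)\big)g(s)\,ds,\qquad G_v(p):=\pi Q-2\pi q .$$

Moving $p$ in the direction $\theta$ fixes $x,\pi,r_0,r_1$ and increases $q$ at rate $1/\pi$. Therefore
$$\langle\nabla G_v(p),\theta\rangle=\langle w(p),\theta\rangle-\chi'(q)\int_0^1g(s)\,ds .$$
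The integral lies in $[0,4]$; this is why we added $2$ in the definition of $g$. Since $J_{v_1}-qJ_v\le(1-q)J_{v_1}$, we obtain the pointwise inequality
$$\langle w(p)-\nabla G_v(p),\zeta_v(p,y)\rangle\le\frac4L\,J_{v_1}(y).\tag{5}$$

**Step 2: derivative bounds.** Let $\|p\|_1\le3$. Regard $g$ and $Q$ as functions of the free variables $z=(x,\pi,q,r_0,r_1)$, and evaluate their derivatives at $z(p)$. The first partial derivatives of $g$ in $z$ are at most $7$, its second partial derivatives are at most $C\delta^{-2}$, and $|g'(s)|\le12$.

Since $\chi(q)\le q/\delta$ and $1-\chi(q)\le(1-q)/\delta$,
$$\int_0^1\big|\mathbf 1\{s\le q\}-\chi(q)\big|\,ds=q(1-\chi(q))+(1-q)\chi(q)\le\frac{2q(1-q)}\delta .$$
Hence $|\partial_{z_k}Q|\le14q(1-q)/\delta$ for every scalar variable $z_k$ other than $q$. Also $|Q|\le4$ and $|\partial_qQ|\le4/\delta$.

Let $\pi_{\min}=\min\{\pi_{v_0},\pi_{v_1}\}$, so that $\pi q(1-q)\le\pi_{\min}\le3/2$. For $i\in\mathcal Y_{v_j}$ we have $\partial_ir_j=(e_i-r_j)/\pi_{v_j}$, and otherwise $\partial_ir_j=0$. Thus $\sum_{z_k\ne q}|\partial_iz_k|\le1+2/\pi_{\min}$. Moreover, $|\partial_iq|\le1/\pi$. Substitute these bounds into
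$$\partial_iG_v=(\partial_i\pi)(Q-2q)+\pi(\partial_qQ-2)\,\partial_iq+\pi\sum_{z_k\ne q}(\partial_{z_k}Q)\,\partial_iz_k .$$
The factor $1/\pi_{\min}$ cancels. However small the coordinates of $p$ are, we obtain
$$\|\nabla G_v(p)\|_\infty\le C/\delta.\tag{6}$$

Put $t=\delta^2$, and suppose that every coordinate of $p$ is at least $t$. Then $\|\partial_iz\|_1\le C/t$ and $\|\partial_i\partial_jz\|_1\le C/t^2$. The first and second partial derivatives of $\pi Q-2\pi q$ in $z$ are at most $C\delta^{-2}$. The chain rule gives $|\partial_i\partial_jG_v|\le C\delta^{-6}$.

Since $Kt\le1$, the function $F_v(p):=G_v(p+t\mathbf 1)$ is a potential with $\|F_v\|\le C\delta^{-6}$. It is affine in $w$. For $w=h(\langle a,\cdot\rangle)e_y$, it depends only on $\pi_{v_0}$, $\pi_{v_1}$, $p_y$, and the three sums of $a_ip_i$ over $\mathcal Y_{v_0}$, $\mathcal Y_{v_1}$, and $\mathcal Y\setminus\mathcal Y_v$.

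**Step 3: the cost of the shift.** Write $P^t=P+t\mathbf 1$. For a node $a$, put
$$\lambda_a:=\frac{t|\mathcal Y_a|}{\pi_a(P)+t|\mathcal Y_a|}.$$
The vector $r_a(P^t)$ mixes $r_a(P)$ with the uniform distribution on $\mathcal Y_a$, giving weight $\lambda_a$ to the latter. Hence $\|r_a(P^t)-r_a(P)\|_1\le2\lambda_a$.

We have $\lambda_a=\int_0^1\mathbf 1\{\lambda_a>s\}\,ds$. Each event in this integral restricts $\pi_a(P)$, the predicted mean of the linear utility $J_a$, to an interval. Summing the node moments with (1) gives $\mathbb E[\lambda_a(J_a(Y)-\pi_a(P))]\le K\varepsilon$. Since $\lambda_a\pi_a(P)\le Kt$,
$$\mathbb E\|\zeta_v(P^t,Y)-\zeta_v(P,Y)\|_1\le2\sum_{a\in\{v,v_0,v_1\}}\mathbb E[\lambda_aJ_a(Y)]\le6K(t+\varepsilon).\tag{7}$$

**Step 4: summing over nodes.** The Lipschitz property and (1) give
$$M_w\le2Kt+\sum_v\mathbb E\langle w(P^t),\zeta_v(P,Y)\rangle .$$
Put $R_v=w(P^t)-\nabla G_v(P^t)$. The summand for $v$ equals
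$$D_v(F_v)+\mathbb E\langle R_v,\zeta_v(P^t,Y)\rangle+\mathbb E\langle R_v,\zeta_v(P,Y)-\zeta_v(P^t,Y)\rangle .$$
By (4) and (5), the middle terms sum to at most $4S/L$. By (6) and (7), the last terms sum to at most $CK^2(t+\varepsilon)/\delta$. This proves (3). ∎

### B.3 Upper Bounds in Theorem 3.2

For (a), Lemmas A.1 and A.3 and Proposition B.1 give
$$\operatorname{smCE}(f)\le2\sigma+144K^3\varepsilon/\sigma\qquad(0<\sigma\le1).$$
Take $\sigma=(72K^3\varepsilon)^{1/2}$, which gives $4\sigma\le34K^{3/2}\sqrt\varepsilon$. If this $\sigma$ exceeds $1$, the claim follows from $\operatorname{smCE}\le2$.

For (b), take $\delta=\varepsilon^{1/7}$. If $\delta>1/K$, the claim is again trivial. Otherwise apply Lemma A.3 with $\sigma=\delta$, and note that $K/\delta\le\delta^{-2}$. By (3) and Lemma A.1,
$$\operatorname{smCE}(f)\le\frac{4S}{\log(1/\delta)}+CK^2(\delta+\varepsilon\delta^{-6})=\frac{28S}{\log(1/\varepsilon)}+2CK^2\varepsilon^{1/7}.\qquad∎$$

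### B.4 Proof of Theorem 3.3

Take $\delta=\varepsilon^{1/63}$. For the first bound in (a), and for (b), we may assume $\delta\le1/K$. Let $w\in\mathcal W_{\delta^{-2}}$ have ridge weight at most $N$. By the formula for $G_v$ and Fubini's theorem,
$$F_v[w]=F_v[0]+\int\big(F_v[w_\xi]-F_v[0]\big)\,\nu(d\xi).$$
Lemma A.2 with $n=6$ gives $|D_v(F_v[w])|\le C(1+N)K\delta^{-6}\varepsilon^{1/9}$. Hence (3) yields
$$M_w\le\frac{252S}{\log(1/\varepsilon)}+C(1+N)K^2\varepsilon^{1/63}.\tag{8}$$

For a projected test, apply Lemma A.3 with $\sigma=\delta$ and $N=K$. This gives the first bound in (a).

For (b), apply Lemma A.3 with $\sigma=(\log(1/\varepsilon))^{-2}$. For small $\varepsilon$ we have $K/\sigma\le\delta^{-2}$, and $N\le C_K(\log(1/\varepsilon))^{2K+4}$. Both $2\sigma$ and the last term of (8) are $o(1/\log(1/\varepsilon))$, uniformly over predictors and tests.

Finally, let $S=1$. Proposition B.1, Lemma A.3, and Lemma A.2 with $n=3$ give $\operatorname{psCE}(f)\le2\sigma+CK^3\varepsilon^{1/6}/\sigma$. Take $\sigma=K^{3/2}\varepsilon^{1/12}$; the bound is trivial if this exceeds $1$. ∎

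## C Lower Bounds

In each construction, $X$ is the collection of auxiliary random variables and $\eta=\mathbb E[e_Y\mid X]$. If $A\in[-1,1]^{K\times K}$ is antisymmetric, then $w(p)=Ap$ belongs to $\mathcal W$ and satisfies $\langle w(p),p\rangle=0$.

### C.1 Auxiliary Results

**Lemma C.1 (Line integrals).** *Let $u\in\mathcal U_{\rm dec}$, let $I$ have endpoints $a\le b$, and put $\Psi=(\mu_u-a)_+-(\mu_u-b)_+$. For every segment $p^s=(1-s)p^0+sp^1$ in $\Delta$,*
$$\int_0^1\mathbf 1\{\mu_u(p^s)\in I\}\langle u(p^s,\cdot),p^1-p^0\rangle\,ds=\Psi(p^1)-\Psi(p^0).$$
*Both terms of $\Psi$ are convex and $1$-Lipschitz in $\ell_1$.*

*Proof.* The function $\mu_u$ is a maximum of finitely many linear functions with coefficients in $[-1,1]$. This gives the last assertion. Except at finitely many $s$, every maximizing linear function has the same slope as $s\mapsto\mu_u(p^s)$. The integrand therefore equals $\mathbf 1\{\mu_u(p^s)\in I\}\frac d{ds}\mu_u(p^s)$ almost everywhere. Integrate over each affine piece. ∎

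**Lemma C.2 (An error at one node).** *Suppose that $\eta-P$ is a linear combination of the vectors $r_{v_j}(P)$, where $v_j$ ranges over the children of $v$. Then $\mathbb E[\zeta_v\mid X]=\eta-P$, and $\mathbb E[\zeta_{v'}\mid X]=0$ for $v'\ne v$.*

*Proof.* By (1), $\mathbb E[\zeta_{v'}\mid X]=\sum_y(\eta-P)_y\,\zeta_{v'}(P,y)$. If $v'$ is outside the subtree rooted at $v$, then $\zeta_{v'}(P,\cdot)$ is constant on $\mathcal Y_v$. The vector $\eta-P$ is supported there and sums to zero, so the sum vanishes. If $v'$ is strictly below $v$, then $\eta-P$ is proportional to $P$ on $\mathcal Y_{v'}$, and the sum vanishes by the second identity in (1). The first identity in (1) gives the value at $v$. ∎

### C.2 A Node with Three Children

Index three children of a node $v$ by $\mathbb Z_3$, and let $\bar r_j$ be the uniform distribution on $\mathcal Y_{v_j}$. Draw $k$ uniformly from $\mathbb Z_3$ and, independently, $\tau\sim\operatorname{Unif}(0,\log2)$. Set
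$$(q_k,q_{k+1},q_{k+2}):=\Big(1-\tfrac67e^{-\tau},\ \tfrac27e^{-\tau},\ \tfrac47e^{-\tau}\Big).$$
With $\lambda=0.99$, define
$$P:=\frac{1-\lambda}K\mathbf 1+\lambda\sum_jq_j\bar r_j,\qquad\eta:=\frac{1-\lambda}K\mathbf 1+\lambda\bar r_k .$$
Then $\eta-P=dP/d\tau$. The displayed triple moves from $(1,2,4)/7$ to $(4,1,2)/7$, so the segment for $k$ ends where the segment for $k+1$ begins. Lemmas C.1 and C.2 give $\operatorname{HUC}(f;\mathcal U_{\rm dec})=0$.

For $y\in\mathcal Y_{v_j}$, set $A_{yz}=1$ if $z\in\mathcal Y_{v_{j-1}}$ and $A_{yz}=-1$ if $z\in\mathcal Y_{v_{j+1}}$. Set all other entries to zero, and take $w(p)=Ap$. Since $\mathbb E[\eta-P]=0$, the constant part of $P$ does not contribute to $M_w$. Therefore
$$M_w=\lambda^2\,\mathbb E[q_{k-1}-q_{k+1}]=\frac{\lambda^2}{7\log2}>\frac15.\qquad∎$$

### C.3 The Lower Bound in Theorem 3.2(a)

Let $1$ and $2$ be sibling leaves, and let $3$ be another leaf. Fix a positive $\bar p\in\Delta$ whose first three coordinates are at least $3/10$. Put $N=\lceil(10\varepsilon)^{-1/2}\rceil$ and $\gamma=1/(20N)$.

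Draw $k$ uniformly from $\{1,\dots,N\}$. Let $i$ equal $2k-2$, $2k-1$, or $2k$ with probabilities $1/4$, $1/2$, and $1/4$. Independently draw $s\sim\operatorname{Unif}(0,1)$, and set
$$P:=\bar p+\frac s{10}(e_1-e_2)+i\gamma(e_3-e_2),\qquad\eta:=P+\frac{(-1)^i}{10}(e_1-e_2).$$
Both are probability vectors, and $P$ is positive. By Lemmas C.1 and C.2, only the parent of leaves $1$ and $2$ has nonzero moments. They equal
$$\mathbb E\big[(-1)^i\big(\Psi(P|_{s=1})-\Psi(P|_{s=0})\big)\big].$$

If $\varphi$ is convex and $2$-Lipschitz on $[0,1/10]$, its slope increases by at most $4$ in total. Hence
$$\mathbb E[(-1)^i\varphi(i\gamma)]=\frac1{4N}\sum_{k=1}^N\big[\varphi((2k-2)\gamma)-2\varphi((2k-1)\gamma)+\varphi(2k\gamma)\big]\in[0,\gamma/N].$$
Each moment is a sum of two such terms minus two others. Thus $\operatorname{HUC}(f;\mathcal U_{\rm dec})\le2\gamma/N\le\varepsilon$.

Let $h$ interpolate the values $h(\bar p_3+i\gamma)=(-1)^i\gamma/2$ linearly, and extend it by constants. The test $w(p)=h(p_3)(e_1-e_2)$ belongs to $\mathcal W$, and $M_w=\gamma/10=1/(200N)\ge\sqrt\varepsilon/300$. ∎

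### C.4 The Lower Bound in Theorem 3.2(b)

We run the loop of Section 2.2 at $B=\lfloor S/2\rfloor\ge S/3$ levels simultaneously. Put $L=\log(1/\varepsilon)\ge2$, and let $0<\kappa\le\varepsilon/2$.

**Step 1: an embedded perfect tree.** Suppose a node has value at least $n\ge1$. In its subtree, choose a lowest node of value at least $n$. Both children of the chosen node have value at least $n-1$. By induction, there are nodes $v^\alpha$, indexed by binary strings of length at most $2B$, such that $v^{\alpha0}$ and $v^{\alpha1}$ lie in different child subtrees of $v^\alpha$. We take the nodes with $|\alpha|=2B$ to be leaves.

For $\alpha,\beta\in\{0,1\}^B$, identify the leaf $v^{\alpha\beta}$ with the word $(\alpha_i+2\beta_i)_{i\le B}\in\mathbb Z_4^B$. Call the nodes $v^\alpha$ with $|\alpha|<B$ *active*.

**Step 2: the predictor and the label.** At each active node, independently draw $k_\alpha$ uniformly from $\mathbb Z_4$ and $\tau_\alpha\sim\operatorname{Unif}(0,L)$. Write the letters $k_\alpha$ and $k_\alpha-1$ on its two outgoing edges, placing the letter of parity $j$ on the edge toward $v^{\alpha j}$. The edge with letter $k_\alpha$ is *winning* and receives branch probability $1-e^{-\tau_\alpha}$.

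For each $\alpha\in\{0,1\}^B$, the letters on the path to $v^\alpha$ form a word. The corresponding leaf lies below $v^\alpha$; *mark* it. Let $Y$ be the marked leaf reached by following winning edges.

Paths to distinct marked leaves separate at an active node. An inactive node therefore has at most one child subtree containing a marked leaf. Give that child branch probability $1-\kappa$. If there is no such child, use probabilities $1/2$. Let $P$ be the product of the branch probabilities along each path. All its coordinates are positive.

**Step 3: the audit moments.** At an inactive node, $\|\zeta_v(P,Y)\|_1\le2\kappa\le\varepsilon$.

At an active node $v=v^\alpha$, condition on all variables except $(k,\tau)=(k_\alpha,\tau_\alpha)$. This fixes $\pi=\pi_v(P)$, the part $x$ of $P$ outside $\mathcal Y_v$, and whether $Y\in\mathcal Y_v$. If $Y\notin\mathcal Y_v$, the contribution is zero.

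Otherwise, for $l\in\mathbb Z_4$, let $r^{(l)}$ be the conditional prediction in the child whose edge carries the letter $l$. Under the conditioning, it depends only on $l$. With $s=1-e^{-\tau}$,
$$P=x+\pi\big((1-s)r^{(k-1)}+sr^{(k)}\big),\qquad\zeta_v(P,Y)=(1-s)\big(r^{(k)}-r^{(k-1)}\big).$$
Since $ds=(1-s)\,d\tau$, the conditional moment is
$$\frac1{4L}\sum_{k\in\mathbb Z_4}\int_0^{1-\varepsilon}\mathbf 1\{\mu_u(P)\in I\}\big\langle u(P,\cdot),r^{(k)}-r^{(k-1)}\big\rangle\,ds .$$
With upper limit $1$, this sum would telescope to zero by Lemma C.1. Each integrand is bounded by $2$, so the moment is at most $2\varepsilon/L\le\varepsilon$ in absolute value. Hence $\operatorname{HUC}(f;\mathcal U_{\rm dec})\le\varepsilon$.

**Step 4: the calibration error.** For distinct words $y$ and $z$, let $i$ be the first position at which they differ. Set $A_{yz}=1$ if $z_i=y_i-1$ and $A_{yz}=-1$ if $z_i=y_i+1$. Set all other entries to zero. This matrix is antisymmetric and does not depend on $X$.

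Every marked leaf $z\ne Y$ leaves the path to $Y$ by a non-winning edge, so $A_{Yz}=1$. As $\kappa\to0$, the mass of $P$ outside the marked leaves vanishes, and $P_Y$ tends to the product of the $B$ winning probabilities on its path. That path is independent of the $\tau_\alpha$. For $w(p)=Ap$, bounded convergence gives
$$\lim_{\kappa\to0}M_w=1-\Big(1-\frac{1-\varepsilon}L\Big)^B\ge1-e^{-(1-\varepsilon)B/L}\ge\frac12\min\Big\{1,\frac BL\Big\}\ge\frac16\min\Big\{1,\frac SL\Big\}.\qquad∎$$

## D Proofs of Theorem 3.1 and Corollary 3.4

*Proof of Theorem 3.1.* Canonical calibration gives zero HUC by the second identity in (1). Conversely, suppose that $\mathcal T$ is binary and HUC is zero. Then $\operatorname{smCE}(f)\le\omega_{\mathcal T}(\varepsilon;\mathcal U_{\rm lin})$ for every $\varepsilon>0$. This bound tends to zero by Theorem 3.3(b), so $f$ is canonically calibrated. Appendix C.2 treats all other trees. ∎

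*Proof of Corollary 3.4.* For (a), Theorem 3.1 gives $\mathbb E[U(a,Y)\mid P]=\langle U(a,\cdot),P\rangle$, which $\psi_U(P)$ maximizes.

For (b), let $\rho_a(p)$ be the action probabilities, and put
$$w(p):=\sum_a\rho_a(p)\big(U(\varphi(a),\cdot)-U(a,\cdot)\big).$$
The gain from $\varphi$ is $M_w+\mathbb E\langle w(P),P\rangle$. Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $w/(2\beta)\in\mathcal W$ and $M_w\le2\beta\omega$. The distribution $\rho(p)$ maximizes predicted payoff plus entropy divided by $\beta$. Its predicted payoff is therefore within $\beta^{-1}\log m$ of the best action's, which bounds the second term.

For (c), keep $Y$ with probability $(1+c(X))/2$, and otherwise redraw it from $P$. By (1), redrawn labels contribute zero to all moments. Each moment of the new distribution is thus the average of the original moments with weights $1$ and $c$. Its HUC is at most $\varepsilon$, so
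$$\tfrac12\big|M_w+\mathbb E[c(X)\langle w(P),e_Y-P\rangle]\big|\le\omega .$$
Since $|M_w|\le\omega$, the claim follows. ∎
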